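# On Representation of Quadratic Splines: A Counterexample and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic spline is a $C^1$ function assembled from finitely many quadratic pieces. The main theorem of Chen, Madsen and Zhang states that every such function on $\Re^n$ equals $Q(x)+\frac12\|(Ax+b)_+\|^2$ for some quadratic $Q$. We show that this statement is false for every $n\ge2$, even for strongly convex splines, and we prove two replacements. First, a quadratic spline $F$ has the stated form exactly when $F(p+h)+F(p-h)$ is a polynomial in $h$ near $h=0$ for every point $p$. Second, the functions $Q(x)+\frac12\min_y\|(Ax+By+b)_+\|^2$ are precisely the quadratic splines. The proofs are elementary.

**Keywords.** Quadratic Spline, Representation, Counterexample, Complementarity.

## 1 Introduction

By a *quadratic spline* we mean a $C^1$ function $F:\Re^n\to\Re$ such that

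$$F(x)\in\{F_1(x),\dots,F_k(x)\}\quad\text{for all }x\in\Re^n, \tag{1}$$

where $F_1,\dots,F_k$ are distinct quadratics, that is, polynomials of degree at most two. Norms are Euclidean, and $z_+$ is the vector with entries $\max(z_i,0)$.

Chen, Madsen and Zhang [1, Theorem 1] assert that every quadratic spline has the form

$$F(x)=Q(x)+\tfrac12\|(Ax+b)_+\|^2, \tag{2}$$

with $Q$ a quadratic, $A$ a matrix and $b$ a vector. Our aim was a simpler proof of that assertion. **No proof at full strength is possible, because the assertion is false for $n\ge2$.** The squared distance to a planar sector of angle $45^\circ$ is a counterexample.

We therefore prove (2) in exactly the cases where it is true. We then show that every quadratic spline satisfies the modified formula

$$F(x)=Q(x)+\tfrac12\min_y\|(Ax+By+b)_+\|^2, \tag{3}$$

where $y$ is a finite-dimensional vector of unconstrained auxiliary variables. No result of [1] is used.

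The obstruction to (2) is of a familiar kind. Each term of (2) changes its formula along a whole hyperplane, whereas a spline may change along only part of one. Quadratic splines with this behavior are classical; see Powell and Sabin [8]. For piecewise linear functions, DeVore, Hanin and Petrova [4, Section 3] characterize the linear combinations of terms $(a^Tx+\beta)_+$, up to an affine function, by the constancy of the gradient jump along each hyperplane. Our treatment of (2) adapts their argument. Hu and Xu [6, Proposition 5.4] use the same obstruction for higher powers, with a nondifferentiable example.

Several general representations are related to (3). Cui, Chang, Hong and Pang [2] express piecewise linear-quadratic functions through elementary functions. Hu and Xu [6, Theorem 5.1] write continuous piecewise polynomials on polyhedral partitions as linear combinations of powers of maxima of affine functions. Both classes include nonsmooth functions, while (3) describes exactly the $C^1$ quadratic case. Hempel, Goulart and Lygeros [5] recover any continuous piecewise affine map from the solution of a parametric linear program; formula (3) prescribes an optimal value instead. We are not aware of an earlier proof of (3).

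Section 2 contains the counterexample. Section 3 determines when (2) holds, and Section 4 proves (3). Section 5 discusses the consequences.

## 2 A Counterexample

For a function $F$ and a point $p$, put

$$E_p(h)=F(p+h)+F(p-h).$$

We shall repeatedly use the identity

$$t_+^2+(-t)_+^2=t^2. \tag{4}$$

**Lemma 1** *If (2) holds in a neighborhood of $p$, then $E_p$ is a polynomial in a neighborhood of $0$.*

**Proof:** Let $a_i^T$ be the rows of $A$ and let $r=Ap+b$. Row $i$ contributes

$$\tfrac12(r_i+a_i^Th)_+^2+\tfrac12(r_i-a_i^Th)_+^2$$

to $E_p(h)$. If $r_i\ne0$, neither argument changes sign for small $h$. If $r_i=0$, the contribution is $\frac12(a_i^Th)^2$ by (4). □

Divide the plane into four sectors and define

$$\Phi(x_1,x_2)=\begin{cases}
0 & \text{on } S_1=\{0\le x_2\le x_1\},\\
x_2^2 & \text{on } S_2=\{x_1\ge0,\ x_2\le0\},\\
x_1^2+x_2^2 & \text{on } S_3=\{x_1\le0,\ x_1+x_2\le0\},\\
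\frac12(x_2-x_1)^2 & \text{on } S_4=\{x_2\ge|x_1|\}.
\end{cases}$$

Up to sign, the differences between cyclically consecutive pieces are $x_2^2$, $x_1^2$, $\frac12(x_1+x_2)^2$ and $\frac12(x_2-x_1)^2$. Each vanishes together with its gradient on the common ray, so $\Phi$ is a quadratic spline. It is convex, being the squared distance to the convex set $S_1$.

**Theorem 1** *For every $n\ge2$, the strongly convex quadratic spline $F(x)=\Phi(x_1,x_2)+\|x\|^2$ has no representation (2) in any neighborhood of its minimizer $0$.*

**Proof:** If $|h_2|<h_1$, then $(h_1,h_2)\in S_1\cup S_2$ and $(-h_1,-h_2)\in S_3$. Hence

$$E_0(h)=(-h_2)_+^2+h_1^2+h_2^2+2\|h\|^2\quad\text{for }|h_2|<h_1.$$

This function is not twice differentiable at $(t,0,\dots,0)$ for any $t>0$. Now apply Lemma 1. □

The example also locates the error in [1]. The proof there attaches regions successively and adds one squared positive part at each step. Starting from $S_1$ and attaching $S_2$ and then $S_3$, it produces $(-x_2)_+^2+(-x_1)_+^2$. At $(-2,1)\in S_3$ this equals $4$, whereas $\Phi(-2,1)=5$. The term introduced for $S_2$ switches off inside $S_3$, a possibility that the recursion overlooks.

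## 3 Representation without Auxiliary Variables

We first show that the pieces of a quadratic spline can be separated by hyperplanes. This is known (see [9] and the discussion in [1]), but a direct proof is short.

Write $\hat x=(x,1)\in\Re^{n+1}$ and $F_j(x)=\frac12\hat x^TH_j\hat x$ with $H_j$ symmetric. Define the continuous map

$$G(x)=\big(\nabla F(x),\ 2F(x)-x^T\nabla F(x)\big)\in\Re^{n+1}.$$

Then

$$\hat x^TG(x)=2F(x), \tag{5}$$

and $G(x)=H_j\hat x$ on any open set where $F=F_j$. The *cells* of a finite family of hyperplanes are the connected components of the complement of their union.

**Lemma 2** *For every quadratic spline $F$ there is a finite family of hyperplanes such that, on each cell, $G(x)=H_j\hat x$ and $F=F_j$ for a single index $j$.*

**Proof:** The finitely many closed sets $\{F=F_j\}$ cover $\Re^n$, so the union of their interiors is dense. Consequently the closed sets $T_j=\{x: G(x)=H_j\hat x\}$ cover $\Re^n$.

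For $i\neq j$, the set $\{x:H_i\hat x=H_j\hat x\}$ is empty or a proper affine subspace. Choose a hyperplane containing it. Within a cell of the resulting family the sets $T_j$ are disjoint, so by connectedness one of them contains the cell. There $F=F_j$ by (5). □

We can now prove the converse of Lemma 1.

**Theorem 2** *A quadratic spline $F$ has a representation (2) on $\Re^n$ if and only if, for every $p\in\Re^n$, the function $E_p$ is a polynomial in a neighborhood of $0$.*

**Proof:** Necessity is Lemma 1. For sufficiency, let $Z=\{x:a^Tx+\beta=0\}$ be one of the hyperplanes of Lemma 2. Call $q\in Z$ *regular* if it lies on no other hyperplane of the family.

Near a regular point, $F$ is given by one quadratic on each side of $Z$. Their difference and its gradient vanish on a relatively open part of $Z$, hence on all of $Z$. Taking $a^Tx+\beta$ as a coordinate, we see that the difference is a constant multiple of $(a^Tx+\beta)^2$. Thus

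$$F(x)=\text{a quadratic}+\tfrac12\lambda(q)(a^Tx+\beta)_+^2\quad\text{for $x$ near }q, \tag{6}$$

where $\lambda$ is locally constant on the regular points of $Z$.

We claim that $\lambda$ is constant. A segment joining two regular points of $Z$ contains only finitely many nonregular points. Let $p$ be one of these, and let $d\ne0$ be a sufficiently small vector along the segment. By (6) at $p\pm d$, and by (4),

$$E_p(h)=\text{a quadratic}+\tfrac12\big[\lambda(p+d)-\lambda(p-d)\big](a^Th)_+^2\quad\text{for $h$ near }d.$$

Since $a^Td=0$ and $E_p$ is a polynomial near $d$, the bracket vanishes. So $\lambda$ does not change as we pass $p$, which proves the claim.

Index these data by $Z$ and set

$$Q_0(x)=F(x)-\tfrac12\sum_Z\lambda_Z(a_Z^Tx+\beta_Z)_+^2.$$

By Lemma 2 and (6), $Q_0$ is a quadratic near every point that lies on at most one of the hyperplanes. These points form a connected dense open set, since only finitely many affine subspaces of codimension two have been removed. Hence $Q_0$ is a single quadratic on that set and, by continuity, on $\Re^n$.

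Finally, if $\lambda_Z<0$, identity (4) gives $\lambda_Zt_+^2=\lambda_Zt^2+|\lambda_Z|(-t)_+^2$. Absorbing the full squares into the quadratic and rescaling the remaining terms yields (2). □

When $n=1$, each $Z$ is a point and $\lambda$ is automatically constant. The proof then gives (2) for every quadratic spline.

## 4 Representation of Arbitrary Quadratic Splines

To prove (3), we write $\hat x$ as a nonnegative combination of fixed vectors. We then arrange for the coefficients to solve a linear complementarity problem with a symmetric positive definite matrix.

Fix a quadratic spline $F$. Write the hyperplanes of Lemma 2 as $\{x:\ell(\hat x)=0\}$, where $\ell$ ranges over a finite set $\mathcal L$ of nonzero linear forms on $\Re^{n+1}$. Let $\Omega=\Re^n\times[0,\infty)$. Call $v,v'\in\Omega$ *compatible* if $\ell(v)\ell(v')\ge0$ for all $\ell\in\mathcal L$. The first lemma extends $G$ to $\Omega$ by the usual homogenization.

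**Lemma 3** *There is a map $g:\Omega\to\Re^{n+1}$ with $g(\hat x)=G(x)$ for all $x$ and with the following property. For any finite set of pairwise compatible vectors, there is a symmetric matrix $H$ such that $g(v)=Hv$ on the cone they generate.*

**Proof:** The map $G$ is continuous and is affine on the closure of each of finitely many convex cells. It therefore has a Lipschitz constant $L$. We shall show that

$$g(d,t)=\lim_{\sigma\downarrow0}\,(t+\sigma)\,G\Big(\frac d{t+\sigma}\Big) \tag{7}$$

exists and has the required property.

Let $v_1,\dots,v_r$ be pairwise compatible. If $\ell(v_i)\neq0$, then $\ell(v_1+\dots+v_r)$ has the same strict sign. Perturbing this sum slightly and rescaling it, we obtain a point $x$ in some cell such that $\ell(v_i)\ell(\hat x)\ge0$ for all $i$ and $\ell$. Let $H$ be the matrix that Lemma 2 assigns to this cell.

Let $v=(d,t)$ lie in the cone generated by the $v_i$, and let $\sigma>0$. Every $\ell\in\mathcal L$ has the same strict sign at $v+\sigma\hat x$ as at $\hat x$. So $(d+\sigma x)/(t+\sigma)$ lies in the cell of $x$, and

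$$(t+\sigma)\,G\Big(\frac{d+\sigma x}{t+\sigma}\Big)=H(v+\sigma\hat x).$$

The left side differs from the expression in (7) by at most $L\sigma\|x\|$ in norm. Thus the limit exists and equals $Hv$. Every vector is compatible with itself, so $g$ is defined on all of $\Omega$. Setting $t=1$ in (7) shows that $g$ extends $G$. □

The next lemma supplies the fixed vectors. Its method, subdividing two-dimensional cones until given linear forms no longer change sign on them, goes back to De Concini and Procesi; see De Concini and Gaiffi [3]. We carry a positive definite matrix through the subdivisions, by the perturbation argument familiar from Finsler's lemma.

**Lemma 4** *There exist a matrix $V=[v_1,\dots,v_m]$ with columns in $\Omega$ and a symmetric $m\times m$ matrix $N$ with nonnegative entries such that*

1. *$V^TV+N$ is positive definite;*
2. *for every $x\in\Re^n$ there is $z\ge0$ with $Vz=\hat x$ and $z^TNz=0$;*
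3. *if $N_{ij}=0$, then $v_i$ and $v_j$ are compatible.*

**Proof:** Start with the columns $e_1,\dots,e_n,-e_1,\dots,-e_n,e_{n+1}$. Put $N_{ij}=1$ if $v_i=-v_j$ and $N_{ij}=0$ otherwise. Then $V^TV+N=I$, and property 2 holds with $z=(x_+,(-x)_+,1)$.

Call a pair $\{i,j\}$ *bad for* $\ell$ if $N_{ij}=0$ and $\ell(v_i)\ell(v_j)<0$. Given such a pair, define $c\in\Re^m$ by $c_i=|\ell(v_j)|$, $c_j=|\ell(v_i)|$, and all other entries zero. Append the column $v_{m+1}=Vc\in\Omega$ to obtain $V'$, and note that $\ell(v_{m+1})=0$. For $\delta>0$, define the symmetric matrix $N'$ by

$$\begin{pmatrix}z\\ s\end{pmatrix}^{T}N'\begin{pmatrix}z\\ s\end{pmatrix}=(z+sc)^TN(z+sc)+2\delta z_iz_j.$$

Its entries are nonnegative. We check that properties 1 and 2 survive.

In the variables $u=z+sc$ and $s$, the quadratic form of $V'^TV'+N'$ is

$$u^T(V^TV+N)u+2\delta(u_i-sc_i)(u_j-sc_j).$$

The last term is at least $\delta(c_ic_js^2-\kappa\|u\|^2)$ for a constant $\kappa$ depending only on $c$. Hence property 1 holds if $\delta$ is small.

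For property 2, take $u\ge0$ with $Vu=\hat x$ and $u^TNu=0$. Put $s=\min(u_i/c_i,\,u_j/c_j)$ and $z=u-sc$. Then $(z,s)\ge0$, $Vz+sv_{m+1}=\hat x$ and $z_iz_j=0$, as required.

Among the old entries of $N$, only $N_{ij}=N_{ji}$ has changed, and it is now $\delta$. Since $\ell(v_{m+1})=0$, the number of bad pairs for $\ell$ has dropped by one.

Moreover, a form $\ell'$ that had no bad pairs acquires none. Indeed, for $r\le m$ we have $N'_{r,m+1}=c_iN_{ri}+c_jN_{rj}$. If this is zero, then $N_{ri}=N_{rj}=0$, and so

$$\ell'(v_r)\ell'(v_{m+1})=c_i\,\ell'(v_r)\ell'(v_i)+c_j\,\ell'(v_r)\ell'(v_j)\ge0.$$

Treating the forms of $\mathcal L$ one after another, we remove all bad pairs in finitely many steps. This gives property 3. □

These two lemmas yield the corrected representation theorem.

**Theorem 3** *A function $F:\Re^n\to\Re$ is a quadratic spline if and only if there are a quadratic $Q$, matrices $A$ and $B$, and a vector $b$ such that*

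$$F(x)=Q(x)+\tfrac12\min_y\|(Ax+By+b)_+\|^2\quad\text{for all }x\in\Re^n.$$

**Proof:** Let $F$ be a quadratic spline. Take $g$, $V$ and $N$ from Lemmas 3 and 4, and put $W=[g(v_1),\dots,g(v_m)]$.

If $N_{ij}=0$, then $v_i$ and $v_j$ are compatible. The symmetry of $H$ in Lemma 3 then gives $v_i^Tg(v_j)=g(v_i)^Tv_j$. Thus the skew-symmetric matrix $V^TW-W^TV$ vanishes in every position where $N$ does. Consequently, for small $\epsilon>0$,

$$R=N+\tfrac\epsilon2(V^TW-W^TV)$$

has nonnegative entries, and

$$M=V^TV+N+\tfrac\epsilon2(V^TW+W^TV)$$

is positive definite. Fix such an $\epsilon$ and put $U=V+\epsilon W$, so that $U^TV=M-R$. Also write $M=\mu I+D^2$ with $\mu>0$ and $D$ symmetric. None of these data depend on $x$.

Given $x$, choose $z\ge0$ with $Vz=\hat x$ and $z^TNz=0$. Then $N_{ij}=0$ whenever $z_i,z_j>0$, so the corresponding columns of $V$ are pairwise compatible. Lemma 3 gives $Wz=g(Vz)=G(x)$. By (5),

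$$z^TMz=\|\hat x\|^2+2\epsilon F(x). \tag{8}$$

The vectors $z$ and $Rz$ are nonnegative, and $z^TRz=z^TNz=0$. They therefore have disjoint supports. Since $U^T\hat x=Mz-Rz$, it follows that

$$(U^T\hat x-D^2z)_+=(\mu z-Rz)_+=\mu z. \tag{9}$$

Consider the convex differentiable function

$$\psi(y)=\|y\|^2+\mu^{-1}\|(U^T\hat x-Dy)_+\|^2,\qquad y\in\Re^m.$$

By (9), its gradient at $y=Dz$ is $2Dz-2\mu^{-1}D(\mu z)=0$. Its minimum is therefore $\|Dz\|^2+\mu\|z\|^2=z^TMz$. Using (8) and (4), we conclude that

$$F(x)=-\frac{\|x\|^2+1}{2\epsilon}+\frac1{2\epsilon}\min_y\Big\{\|y_+\|^2+\|(-y)_+\|^2+\mu^{-1}\|(U^T\hat x-Dy)_+\|^2\Big\}.$$

This is the required formula, with $Ax+By+b=\epsilon^{-1/2}\big(y,\,-y,\,\mu^{-1/2}(U^T\hat x-Dy)\big)$.

Conversely, $\min_y\|(r+By)_+\|^2$ is the squared distance from $r$ to the polyhedral cone $K=\{w-By: w\le0,\ y\text{ arbitrary}\}$. The squared distance to a nonempty closed convex set is continuously differentiable [7]. The point of $K$ nearest to $r$ lies in the relative interior of some face, so it is the orthogonal projection of $r$ onto the span of that face. There are finitely many faces, and the squared distance to each span is a quadratic in $r$. Substituting $r=Ax+b$ and adding $Q$ gives a $C^1$ function satisfying (1). □

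For the counterexample, one auxiliary variable is enough:

$$\Phi(x_1,x_2)=\min_{y\in\Re}\big\{6y^2+3(-x_2-2y)_+^2+2(x_2-x_1+3y)_+^2\big\}.$$

On $S_1,\dots,S_4$ the minimum is attained at $y=0$, $-x_2/3$, $(x_1-2x_2)/6$ and $(x_1-x_2)/4$, respectively.

## 5 Concluding Remarks

Formula (2) covers all quadratic splines only in dimension one. In higher dimensions it describes the proper subclass identified in Theorem 2. Arguments in [1] that start from (2) should therefore be read with that form as a hypothesis.

One conclusion drawn in [1] does survive: for unconstrained minimization it is enough to treat functions of the form (2), provided that extra variables are allowed. By Theorem 3, minimizing any quadratic spline is equivalent to minimizing $Q(x)+\frac12\|(Ax+By+b)_+\|^2$ jointly in $(x,y)$.

We have not proved a polynomial bound on the number of extra variables. The lifted function constructed here also need not be convex when $F$ is, so convergence results that require convexity do not transfer automatically.
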